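# A Sharp Threshold for Cross-Monotonic Cost Sharing in Connected Facility Location Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-monotonic and competitive cost sharing methods can recover one third of the cost in facility location games and one half in Steiner tree games, and no more. We ask whether these fractions survive in the rooted connected facility location game, which combines the two and charges $M$ times the length of the tree. They survive exactly when $M\le 1$. In that range we give a deterministic polynomial-time method that recovers one third of the cost, which is optimal. For every $M>1$ we prove that no such method recovers one third on all instances, and that none recovers one half in the single-source rent-or-buy game. The lower bounds do not depend on any limit on computation.

**Keywords:** cost sharing, cross-monotonicity, connected facility location, rent-or-buy, lower bounds, covering graphs

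## 1 Introduction

A provider offers a service to a set $U$ of users, and serving a subset $Q\subseteq U$ in the cheapest way costs $C^*(Q)$. A *cost sharing method* $\xi$ names a price $\xi_j(Q)$ for every set $Q$ and every $j\in Q$. It is *cross-monotonic* if
$$\xi_j(Q)\le \xi_j(Q')\qquad\text{whenever } j\in Q'\subseteq Q .$$
Moulin and Shenker [10] showed how to turn such a method into a group-strategyproof mechanism. A method is *competitive* if $\sum_{j\in Q}\xi_j(Q)\le C^*(Q)$ for all $Q$. It is *$\beta$-budget balanced* if it is competitive and also satisfies $\sum_{j\in Q}\xi_j(Q)\ge C^*(Q)/\beta$.

The best $\beta$ for cross-monotonic methods is known for two basic games. For Steiner tree it is 2, by the method of Jain and Vazirani [6] and the lower bound of Könemann, Leonardi, Schäfer and van Zwam [7]. For metric facility location it is 3, by the method of Pál and Tardos [11] and the lower bound of Immorlica, Mahdian and Mirrokni [5].

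In connected facility location, the open facilities must be joined by a tree that costs $M$ times its length. Leonardi and Schäfer [8] obtained $\beta=30$ for this game. For the special case of single-source rent-or-buy, Pál and Tardos [11] obtained 15. Sharing the expected cost of a randomized algorithm gives 4 [8], and Gupta, Srinivasan and Tardos [2] obtained 4.6 in polynomial time. To our knowledge, the only lower bounds for these two games are the inherited ones, 3 and 2. It was therefore unclear whether anything has to be lost when facility location and Steiner tree are combined.

**Contributions of this Paper.** Let $\beta_{\rm CFL}(M)$ and $\beta_{\rm SSRB}(M)$ be the best factors for the two rooted games. We prove that
$$\beta_{\rm CFL}(M)=3\iff M\le 1,\qquad\qquad \beta_{\rm SSRB}(M)=2\iff M\le 1 .$$

For every $M>1$, which is the range studied in [8], we show that both inherited bounds are strictly exceeded. For all sufficiently large $M$ we obtain $\beta_{\rm SSRB}(M)>2.1$ and $\beta_{\rm CFL}(M)>3.02$. The proofs rest on a general lemma that places many overlapping coalitions in symmetric position at once without creating shortcuts.

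For $M\le1$ we give a cross-monotonic, competitive method for connected facility location that recovers one third of the cost of a solution computed in polynomial time. For $M>1$ the same method has factor $3M$. This improves on 30 when $M<10$ and shows that $\beta_{\rm CFL}$ is continuous at the threshold. We do not determine the exact factors for $M>1$.

## 2 Problem Definitions

An instance of the *connected facility location game* (CFL) consists of:

- a connected undirected graph with edge costs $c_e\ge0$, and users located at its vertices;
- a set $\mathcal F$ of vertices, the facilities, with opening costs $f_i\ge0$;
- a root $r\in\mathcal F$ with $f_r=0$, and a parameter $M>0$.

Several users may share a vertex. We write $c(\cdot,\cdot)$ for shortest path distance and $z^+=\max\{z,0\}$. A solution for $Q$ is a set $F\subseteq\mathcal F$ containing $r$ together with a tree $T$ that connects $F$. Its cost is
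$$\sum_{i\in F}f_i+\sum_{j\in Q}c(j,F)+M\cdot c(T).$$
The *single-source rent-or-buy game* (SSRB) is the case in which every vertex is a facility with opening cost zero.

We define $\beta_{\rm CFL}(M)$ as the infimum of all $\beta$ such that every CFL instance with parameter $M$ has a cross-monotonic $\beta$-budget balanced method. We define $\beta_{\rm SSRB}(M)$ in the same way.

**Lemma 1.** *In both games, $\beta(M)\ge\beta(M/n)$ for every positive integer $n$.*

*Proof.* Take an instance with parameter $M/n$. Replace each user by a group of $n$ users at the same vertex, and multiply the parameter and all opening costs by $n$. A union of groups now costs $n$ times as much as the corresponding original set. Averaging the shares within each group turns a method for the new instance into an equally good method for the old one. □

## 3 Single-Source Rent-or-Buy Game

The lower bounds in [5, 7] use the following idea. If $j$ belongs to a coalition $W\subseteq Q$ whose members are interchangeable, then on average $j$ pays at most $C^*(W)/|W|$ in $Q$. We need this for several overlapping coalitions of different shapes, so we first develop a general construction.

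The construction completes a partial structure to a family of permutations and then passes to the group they generate. This device comes from Hall [3] and Stallings [12]. Hrushovski's extension theorem [4] is similar in spirit.

### 3.1 Patterns

A *block* is a tree with positive edge costs and $w\ge2$ leaves, called *ports*. One inner vertex is its *hub*. Whenever the block is used in an instance, its hub is joined to $r$ by a *root edge* of prescribed cost. In CFL, some inner vertices are facilities with prescribed opening costs. In SSRB all vertices are facilities.

Each block must have a *rotation*: an automorphism that preserves these data, fixes the hub, and permutes the ports in a single cycle. The *price* of a block is $1/w$ times the least cost of serving one user at every port, using only the block and its root edge.

A *pattern* $\mathcal P$ is obtained from disjoint blocks $B_1,\dots,B_m$ by identifying ports, never two of the same block. For a port $j$, let $s_j$ be the least price of a block containing $j$, and put $s(\mathcal P)=\sum_j s_j$.

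An *$n$-fold cover* of $\mathcal P$ is a graph glued in the same way from copies of the blocks, with a map to $\mathcal P$ that takes each copy of $B_b$ isomorphically to $B_b$. Every port $j$ must have $n$ preimages, each lying in exactly one copy of every block that contains $j$.

**Lemma 2.** *For every pattern $\mathcal P$ there is an instance, consisting of copies of its blocks glued at ports and their root edges, with one user at each port, such that the following hold.*

*(a) The instance contains an $n$-fold cover $\hat{\mathcal P}$ of $\mathcal P$ for some $n\ge1$. Let $Q$ be the set of ports of $\hat{\mathcal P}$.*

*(b) Each $j\in Q$ carries a tree $Y_j$ of further blocks, its* branch. *The branches are disjoint, and $Y_j$ meets $\hat{\mathcal P}$ only in $j$. All remaining blocks meet $\hat{\mathcal P}\cup\bigcup_jY_j$ only in* far ports, *that is, leaves of some $Y_j$ whose distance from $j$ in $Y_j$ exceeds 8.*

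*(c) If the instance has a cross-monotonic $\beta$-budget balanced method, then $C^*(Q)\le\beta\, n\, s(\mathcal P)$.*

*Proof.* Say that a copy of $B_b$ has type $b$, and let $w_b$ be its number of ports. At each port of $\mathcal P$, attach a fresh block of every type that does not yet contain it. Repeat this at every new port within distance 8 of $\mathcal P$. The process ends because edge costs are positive, and it leaves a tree hanging from each port of $\mathcal P$.

Take $\prod_b w_b$ disjoint copies of the result. The ports that still lack type $b$ are far, and their number is divisible by $w_b$. Split them into groups of size $w_b$ and glue a block of type $b$ onto each group. Now every port lies in exactly one block of every type.

Let $\Omega$ be the set of ports, and let $\sigma_b$ be the permutation of $\Omega$ that rotates all blocks of type $b$. All cycles of $\sigma_b$ have length $w_b$. Let $\Gamma$ be the finite group generated by the $\sigma_b$, acting on the right.

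The users of our instance are the pairs in $\Omega\times\Gamma$. The map $\psi(\omega,g)=\omega g$ takes each set
$$W=\{(\omega,g\sigma_b^{\,e}) : 0\le e<w_b\}$$
bijectively onto the ports of a block of type $b$. Glue a copy of that block onto $W$ according to $\psi$. Then $\psi$ extends to a $|\Gamma|$-fold covering of graphs. Let $\hat{\mathcal P}$ be the preimage of one copy of $\mathcal P$. A tree lifts to disjoint copies of itself, so (a) and (b) hold once the root edges are added.

For $\gamma\in\Gamma$, the map $(\omega,g)\mapsto(\omega,\gamma g)$ permutes the sets $W$ of each type and respects their cyclic orders. It therefore extends to an automorphism of the instance. Given a method $\xi$ as in (c), put
$$\bar\xi_j(S)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\xi_{\gamma j}(\gamma S).$$
This method is again cross-monotonic and $\beta$-budget balanced, and it is invariant under $\Gamma$.

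The element $\gamma=g\sigma_bg^{-1}$ permutes $W$ cyclically. Hence all $j\in W$ have the same share $\bar\xi_j(W)$, and by competitiveness it is at most the price of $B_b$. All ports of a block of $\hat{\mathcal P}$ lie in $Q$, so cross-monotonicity gives $\bar\xi_j(Q)\le s_{\psi(j)}$ for every $j\in Q$. Summing over $Q$ proves (c). □

### 3.2 Construction

Let $M>1$. Fix positive integers $b\le M$, $k$, $L$ and $\nu$, and put $\theta=\min\{1,(M-1)/b\}$.

The pattern contains $\nu$ disjoint *main stars*. Each has a root edge of cost 2 and $k+b$ ports at distance 1 from its hub. We call $k$ of these ports *helpers* and the other $b$ *targets*.

The pattern also contains a single set $Z$ of $L$ further ports. Each helper $u$ has its own *anchor star* with port set $Z\cup\{u\}$, edges of cost $1/2$, and a root edge of cost 3.

Buying the root edge of a star and opening its hub bounds its price. Thus
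$$s(\mathcal P)\le \nu b\Big(1+\frac{2M}{k+b}\Big)+(\nu k+L)\Big(\frac12+\frac{3M}{L+1}\Big).\tag{1}$$

### 3.3 Analysis

**Lemma 3.** *In the instance given by Lemma 2, $C^*(Q)\ge n\nu\,\big(k+b(2+\theta)\big)$.*

*Proof.* The cover has $n\nu$ main stars. The *territory* of one of them consists of the star, its $k$ anchor stars, the branches at its $k+b$ ports, and the root edges of all these blocks. Different territories have no edge in common.

A walk can leave a territory only at an *exit*, meaning $r$, a far port, or a preimage of a port in $Z$. If we split every exit into one leaf per incident edge, the territory becomes a tree. For a port $u$ of the main star, let $X_u$ be the part of this tree behind $u$, as seen from the hub. Every exit in $X_u$ has distance at least 1 from $u$, and at least 3 if $u$ is a target.

Replace every edge by two opposite arcs. The users of the main star put weights on arcs of their territory as follows, all other weights being zero.

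- Every user $u$ puts weight 1 on the arc from $u$ to the hub and on the arcs of $X_u$ that point away from $u$.
- Every target $j$ also puts weight 1 on the arcs leaving the hub. For each $u\ne j$, it puts weight $\theta$ on the arcs of $X_u$ that point away from $u$.

Each weight is at most 1, and the total weight on an arc is at most $\max\{b,1+b\theta\}\le M$.

Given a solution $(F,T)$, let each of these users walk to a nearest open facility and then along $T$ to $r$. The second parts of the walks use each edge of $T$ in one direction only. If we measure each walk with its own user's weights, the lengths therefore sum to at most $\sum_{j\in Q}c(j,F)+M\,c(T)$.

Each walk contains all arcs of the path in the territory from its user to the first exit it reaches. For a helper, this path has weighted length at least 1. For a target $j$, it has weighted length at least 3 if it stays in $X_j$ or uses the root edge of the main star, and at least $2+\theta$ otherwise. □

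**Theorem 1.** *For $M\le1$ we have $\beta_{\rm SSRB}(M)=2$. For every $M_0>1$ we have $\inf_{M\ge M_0}\beta_{\rm SSRB}(M)>2$. Moreover, $\liminf_{M\to\infty}\beta_{\rm SSRB}(M)\ge 99/47>2.1$.*

*Proof.* For $M\le1$, buying an edge costs no more than renting it. The game is then a scaled Steiner tree game, and the first claim is the result of [6, 7].

For $M>1$, combine Lemmas 2 and 3 with (1). Letting first $\nu$ and then $L$ tend to infinity gives
$$\beta_{\rm SSRB}(M)\ \ge\ \frac{k+b(2+\theta)}{k/2+b+2Mb/(k+b)} .$$
The right side exceeds 2 exactly when $\theta(k+b)>4M$. With $b=1$ and $k$ large, it is bounded away from 2 on $[M_0,2M_0]$. Lemma 1 extends this bound to all $M\ge M_0$. With $b=\lfloor M\rfloor$ and $k=8b$, the right side tends to $11/(5+2/9)=99/47$. □

## 4 Connected Facility Location Game with $M>1$

In the instances of Immorlica, Mahdian and Mirrokni [5], a typical user pays about $a$ and is served at distance $3a$. We surround one special user with users of this kind. The special user costs more than three times what she can be charged. Opening a facility near her would remove the excess, but for $M>1$ the tree needed to reach that facility is too expensive.

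### 4.1 Construction

All root edges in this section cost 4. Every port $j$ receives a *value* $d_j\le4$, and its preimages in a cover inherit that value.

Fix $0<x\le1$ and integers $k,N\ge2$. The *gadget* is a block whose hub is not a facility. The hub is joined by edges of cost $x/2$ to $N$ facilities with opening cost zero. Each of these is joined by edges of cost 1 to $k$ ports of its own. To obtain a rotation, number the ports modulo $Nk$ and attach port $p$ to facility $p\bmod N$. Opening all $N$ facilities shows that the price is at most
$$1+\frac{Mx}{2k}+\frac{4M}{Nk}.\tag{2}$$

We single out one facility $i_0$. Its ports are *inner*, and all other ports are *outer*. One inner port $j_0$ has value $3+x$, the other inner ports have value $1+x$, and the outer ports have value 1.

A *star of radius $a$* is a block whose hub is a facility with opening cost $f$, joined to $L+1$ ports by edges of cost $a$. One port, the *head*, has value $3a$. The other $L$ ports, the *feet*, have value $a$. The price is at most
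$$a+\frac{f+4M}{L+1}.\tag{3}$$

We build the pattern in *rounds* and maintain a set of *pending* ports. In a round, let $3a$ be the largest value of a pending port. Every pending port of this value becomes the head of a new star of radius $a$ and ceases to be pending. There are two kinds of rounds.

- In a *private round*, each new star has new feet of its own, and they become pending.
- In a *shared round*, we first replace the pattern by $\nu$ disjoint copies of itself. All new stars then use the same $L$ new feet. These are called *shared* and do not become pending.

We use two designs. The first works for every $M>1$, and the second gives an explicit constant.

**Design A.** Start with one gadget, all of whose ports except $j_0$ are pending. Perform $2q$ private rounds and then two shared rounds. The radii are $(1+x)/3,\ 1/3,\ (1+x)/9,\ 1/9,\dots$, a decreasing sequence. All shared ports have value at most $3^{-q}$.

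**Design B.** Start with $\nu$ gadgets and identify corresponding outer ports, which we also call shared. The inner ports other than the copies of $j_0$ are pending. Perform one shared round.

In both designs no port is pending at the end. Every unshared port *belongs* to exactly one gadget: it is either a port of that gadget or a foot of a star whose head belongs to it. Let $A$ be the total value of the ports other than $j_0$ that belong to one gadget.

The parameters $f,L,\nu$ are chosen anew for each round, in this order. Consider the pattern before the round, and all graphs with no larger maximum degree and no smaller minimum edge cost. Let $\Delta$ bound the number of paths of length less than 4 that start at one vertex of such a graph. We set $f=4\Delta$.

**Lemma 4.** *For every $\delta>0$, the number $N$ and the parameters $L,\nu$ can be chosen so that $s(\mathcal P)$, divided by the number of gadgets, is at most*
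$$1+\frac{Mx}{2k}+\frac A3+\delta .$$
*The same choice works for every smaller $M$.*

*Proof.* Bound $s_{j_0}$ by (2), with $N$ large. Every other unshared port $j$ is the head of a star of radius $d_j/3$. In each round, $f$ and the number of heads per gadget are fixed before $L$ is chosen. The error terms in (3) can therefore be made arbitrarily small in total per gadget.

The number of shared ports created in a step and the prices of their blocks do not depend on the $\nu$ of that step. Their contribution per gadget is thus arbitrarily small for large $\nu$. Later copying does not change any quantity per gadget. Finally, all error terms increase with $M$. □

### 4.2 Analysis

Consider the instance given by Lemma 2. Within a block of $\hat{\mathcal P}$, any two ports $u,v$ are at distance at least $|d_u-d_v|$. Hence
$$\text{every path in }\hat{\mathcal P}\text{ between ports }u\text{ and }v\text{ has length at least }|d_u-d_v|.\tag{4}$$
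Say that a facility $i$ *helps* a user $j\in Q$ if $c(j,i)<d_j$. The root helps nobody.

**Lemma 5.** *Suppose that $i$ helps $j$. A shortest path from $j$ to $i$ runs in $\hat{\mathcal P}$, except possibly for a final part in one branch. Moreover, $i$ helps every user of $Q$ on this path.*

*Proof.* The path has length less than 4, so it reaches neither $r$ nor a far port. Once it enters a branch, it cannot leave that branch. If $u\in Q$ lies on the path, then (4) gives $c(u,i)=c(j,i)-c(j,u)<d_j-(d_j-d_u)=d_u$. □

**Lemma 6.** *If $i$ is the hub of any star of the instance, then $\sum_{j\in Q}(d_j-c(j,i))^+\le f_i$.*

*Proof.* Consider the round that created the type of this star, and let $a$ be its radius. Call a port or block of $\hat{\mathcal P}$ *old* if it is a preimage of a copy of one that existed before this round. Users of $Q$ that are not old have value at most $a$. Since $i$ has distance at least $a$ from every user, it helps only old users.

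Suppose that $i$ helps $j$, and let $u$ be the last user of $Q$ on a shortest path from $j$ to $i$. If $i$ lies in a branch, that branch is $Y_u$. Otherwise $i$ lies in $\hat{\mathcal P}$, and $u$ is an old port of its star and hence the head. In both cases $u$ does not depend on $j$.

By Lemma 5, all ports on the path from $j$ to $u$ are old. A star of this round or a later one has at most one old port, so the path uses only old blocks. There are at most $\Delta$ such paths from $u$. Thus $i$ helps at most $\Delta$ users, each by at most 4. □

**Lemma 7.** *Suppose that either*

- *Design A is used and $M(2-3^{-q})\ge2+kx$, or*
- *Design B is used, $M\ge2$, and $M(1+x)\ge2+kx$.*

*Then $C^*(Q)\ge\sum_{j\in Q}d_j$.*

*Proof.* Let $(F,T)$ be a solution, and let $F_0$ be the set of open facilities that lie in copies of the gadget, anywhere in the instance. By Lemma 6, it suffices to show that
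$$\sum_{j\in Q}\big(d_j-c(j,F_0)\big)^+\le M\,c(T).\tag{5}$$

A facility of $F_0$ has distance at least 1 from every user, so it can help only inner ports of gadgets of $\hat{\mathcal P}$. Fix such a gadget $g$. The contribution of its inner ports to the left side of (5), which we call its *saving*, is at most $(2+x)+(k-1)x=2+kx$.

The *territory* of $g$ consists of $g$, the stars of $\hat{\mathcal P}$ whose heads belong to $g$, the branches at ports that belong to $g$, and the root edges of these blocks. Different territories have no edge in common. A path can leave a territory only at an *exit*, meaning $r$, a far port, or a shared port. We show that the saving of $g$ is at most $M$ times the length of $T$ in its territory.

Suppose that $i\in F_0$ helps an inner port of $g$. By Lemma 5, all users of $Q$ on a shortest path between them are inner ports. A star of $\hat{\mathcal P}$ has at most one inner port. So $i$ lies in $g$, or in the branch at an inner port of $g$ at depth less than 4.

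Follow $T$ from $i$ towards $r$ up to the first exit, and let $\ell$ be the length of this path. If the exit is $r$ or a far port, then $\ell\ge4$. Otherwise the exit is a shared port $z$. The path then first meets $Q$ in a port $u$ of $g$, after a length $\ell_0\ge1$, and continues in $\hat{\mathcal P}$. By (4),
$$\ell\ge\ell_0+d_u-d_z .$$

In Design A we have $d_u\ge1$ and $d_z\le3^{-q}$. So $M\ell\ge M(2-3^{-q})\ge2+kx$ for every kind of exit.

In Design B we have $d_z\le1$. Suppose first that $i$ can be chosen to be $i_0$ or to lie in a branch. If the exit is shared, then either $u$ is inner or $\ell_0=1+x$. So $M\ell\ge M(1+x)\ge2+kx$ for every kind of exit. If $i$ cannot be chosen in this way, then all facilities of $F_0$ that help an inner port of $g$ are facilities of $g$ other than $i_0$. These have distance $1+x$ from the inner ports, so the saving is at most $2\le M\le M\ell$.

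Summing over all gadgets of $\hat{\mathcal P}$ proves (5). □

**Theorem 2.** *For every $M_0>1$ we have $\inf_{M\ge M_0}\beta_{\rm CFL}(M)>3$. Moreover, $\beta_{\rm CFL}(M)\ge115/38>3.02$ when $M$ is a multiple of 4, and $\liminf_{M\to\infty}\beta_{\rm CFL}(M)\ge115/38$.*

*Proof.* Whenever Lemma 7 applies, Lemmas 2 and 4 give
$$\beta_{\rm CFL}(M)\ \ge\ \frac{3+x+A}{1+Mx/(2k)+A/3+\delta}.\tag{6}$$

For the first claim use Design A. Take $k\ge6M_0$ and $x=(M_0-1)/k$, and choose $q$ with $3^{-q}\le(M_0-1)/M_0$. Apply Lemma 4 with parameter $2M_0$ and $\delta=x/12$. For all $M\in[M_0,2M_0]$ we have $M(2-3^{-q})\ge M_0+1=2+kx$ and $Mx/(2k)\le x/6$. The right side of (6) is therefore at least
$$3\cdot\frac{3+A+x}{3+A+3x/4}>3 .$$
Lemma 1 extends this bound to all $M\ge M_0$.

For the other claims use Design B with $k=10$ and $x=1/3$, so that $A=12$. Lemma 7 applies for $M\ge4$. Letting $\delta\to0$ gives $\beta_{\rm CFL}(M)\ge(46/3)/(5+M/60)$, which equals $115/38$ at $M=4$. Now apply Lemma 1 with $n=\lfloor M/4\rfloor$. □

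## 5 Connected Facility Location Game with $M\le1$

As in Pál and Tardos [11] and Leonardi and Schäfer [8], a ghost process defines the shares and a separate algorithm builds the solution. We use the facility times of [11], which go back to Mettu and Plaxton [9]. We also use moats in the style of Goemans and Williamson [1], whose growth is paid for in equal parts as in [6].

Two changes lead to the factor 3. First, a moat grows twice as fast once two users pay for it. Second, the solution is built outwards from the root, reusing the connection paths of users who are already served.

### 5.1 Ghost Process

Fix a nonempty set $Q$. For a facility $i\ne r$, let $t_i\ge\min_{j\in Q}c(j,i)$ be the unique number with
$$\sum_{j\in Q}\big(t_i-c(j,i)\big)^+=f_i .$$
Let $Q_i=\{j\in Q:c(j,i)\le t_i\}$, which is nonempty. Put $t_r=0$ and $Q_r=\emptyset$. Facility $i$ is *active* from time $t_i$ on. We write $a_{ij}=\max\{t_i,c(j,i)\}$.

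The process maintains a number $y_i(t)$ for each facility, with $y_i(0)=0$. It also maintains a graph $H(t)$ on the disjoint union of $Q$ and $\mathcal F$, with the following edges.

- A user $j$ and a facility $i$ are adjacent if $a_{ij}\le t$.
- Two active facilities $i,k$ are adjacent if $y_i(t)+y_k(t)\ge M\,c(i,k)$.

A component $K$ of $H(t)$ has *speed* $v(K)=2$ if $r\in K$, and $v(K)=\min\{2,|K\cap Q|\}$ otherwise. Each $y_i$ grows at the speed of the component of $i$. An inactive facility is isolated and has speed zero. Hence
$$2t_i+y_i(t)\le2t\qquad\text{for }t\ge t_i.\tag{7}$$

A user $j$ in component $K$ pays at rate $\rho_j(t)=0$ if $r\in K$, and at rate $\rho_j(t)=\min\{1,2/|K\cap Q|\}$ otherwise. The users of a component $K$ that avoids $r$ thus pay at total rate $v(K)$. The cost share of $j$ is
$$\xi_j(Q)=\int_0^\infty\rho_j(t)\,dt .$$
Edges never disappear, and all rates are constant between consecutive edge events. The shares can therefore be computed in polynomial time.

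**Lemma 8.** *The method $\xi$ is cross-monotonic.*

*Proof.* Let primes refer to a nonempty set $Q'\subseteq Q$. Then $t_i\le t_i'$ for all $i$. Suppose that $y_i(t)\ge y_i'(t)$ for all $i$, as is the case at time 0. Then $H'(t)$ is a subgraph of $H(t)$, so every facility is at least as fast in $H(t)$ as in $H'(t)$. The inequalities therefore persist up to the next edge event of either process. By induction $H'(t)\subseteq H(t)$ for all $t$, and hence $\rho_j(t)\le\rho_j'(t)$. □

**Lemma 9.** *The method $\xi$ is competitive.*

*Proof.* Let $(F^*,T^*)$ be an optimal solution, and let $i(j)\in F^*$ serve $j$. Since $\rho_j\le1$, user $j$ pays at most $a_{i(j)j}=c(j,i(j))+(t_{i(j)}-c(j,i(j)))^+$ before time $a_{i(j)j}$. By the definition of the $t_i$, these amounts sum to at most the opening and connection cost of the optimum.

Call a component *relevant* if it contains an active facility of $F^*$ but not $r$. All later payments are made in relevant components. It remains to show that $\int\sum_{K\text{ relevant}}v(K)\,dt\le M\,c(T^*)$.

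Regard the edges of $T^*$ as continua of points. An active facility $i$ *covers* a point $p$ at time $t$ if $y_i(t)\ge M\,c(i,p)$. Two facilities that cover the same point are adjacent.

Let $[t,t')$ be an interval between consecutive events, and let $K$ be relevant in it. All facilities of $K$ are active. Put
$$\varphi(p)=\min_{i\in K\cap\mathcal F}\big(M\,c(i,p)-y_i(t)\big).$$
This function is $M$-Lipschitz on $T^*$ and is at most 0 at a facility of $K\cap F^*$. It is at least $v(K)(t'-t)$ at $r$, because $K$ does not join $r$ before $t'$. So the points of $T^*$ with $0<\varphi(p)<v(K)(t'-t)$ have total length at least $v(K)(t'-t)/M$.

Such a point is covered by a facility of $K$ before $t'$, and hence by no facility outside $K$ before $t'$. No facility of $K$ covers it at time $t$. It is therefore first covered during $(t,t')$, and by $K$. The point sets obtained from different pairs of an interval and a component are thus disjoint, and the claim follows. □

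### 5.2 Algorithm

The algorithm maintains a set $P\subseteq Q$ of *served* users, a set $F$ of open facilities, and a connected subgraph $T$ that contains $F$. Its current cost is that of $(F,T)$ as a solution for $P$. Initially $P=\emptyset$, and $F$ and $T$ consist of $r$ alone. Each step serves at least one more user, as described in the proof of Lemma 12. At the end, $T$ is replaced by a spanning tree of itself.

Let $\pi_j$ be the first time at which the component of $j$ contains another user or $r$. Let $n_P(t)$ be the number of components of $H(t)$ that avoid $r$, contain at least two users, and meet $P$. The cost will never exceed the *budget*
$$B(P)=3\sum_{j\in P}\pi_j+6\int_0^\infty n_P(t)\,dt .$$
By the definition of the rates, $B(Q)=3\sum_{j\in Q}\xi_j(Q)$.

The steps use the following two operations. The first is the main place where $M\le1$ is needed: what a served user saves by moving to a new facility pays for most of the path to that facility.

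**Lemma 10.** *Let $l\in P$, and let $i\neq r$ be a facility with $c(i,F)>2t_i$ or $Q_i\cap P=\emptyset$. Opening $i$, buying a shortest path from $i$ to $F$, and serving $Q_i\setminus P$ raises the cost by at most $2a_{il}+t_i\,|Q_i\setminus P|$.*

*Proof.* Charge each user $j$ the part $(t_i-c(j,i))^+$ of $f_i$, and connect $l$ and all of $Q_i$ to $i$. Every user in $Q_i\setminus P$ then accounts for exactly $t_i$.

A user $j\in Q_i\cap P$ other than $l$ also accounts for $t_i$. She gives up a connection of cost $c(j,F)\ge c(i,F)-t_i>t_i$, so her net contribution is negative.

Charge the new path to $l$. As $M\le1$, it costs at most $c(l,i)+c(l,F)$. User $l$ gives up a connection of cost $c(l,F)$, so her net contribution is at most $2c(l,i)+(t_i-c(l,i))^+\le2a_{il}$. □

Call a facility $i$ *finished* if $Q_i\subseteq P$. The root is always finished.

**Lemma 11.** *Let $i$ be finished. We can extend $T$ to $i$ at an additional cost of at most $2t_i$. Alternatively, we can serve any user $j$ at an additional cost of at most $2t_i+c(j,i)$.*

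*Proof.* If $c(i,F)\le2t_i$, buy a shortest path from $i$ to $F$, or connect $j$ to $F$, respectively. Otherwise $i\ne r$, and Lemma 10 with any $l\in Q_i$ opens and connects $i$ at an additional cost of at most $2t_i$. □

### 5.3 Analysis

**Lemma 12.** *If $P\ne Q$, we can serve at least one more user in polynomial time, raising the cost by no more than the increase in the budget.*

*Proof.* Let $t$ be the first time at which a component of $H(t)$ contains an unserved user together with a served user or $r$. For an unserved user $j$, put
$$g_j=3\pi_j+6(t-\pi_j)^+\ \ge\ 3t+3(t-\pi_j)^+ .$$
During $[\pi_j,t)$ the component of $j$ has at least two users and avoids both $P$ and $r$. So serving a set $X\ni j$ of unserved users raises the budget by at least $g_j+\sum_{u\in X\setminus\{j\}}3\pi_u$. It suffices to charge at most $g_j$ to one newly served user $j$, and at most $3\pi_u$ to every other newly served user $u$.

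By the choice of $t$, some edge of $H(t)$ joins a served user or a finished facility to an unserved user or an unfinished facility.

*Case 1: the edge joins a finished facility $i$ to an unserved user $j$.* By Lemma 11 we can serve $j$ at cost at most $2t_i+c(j,i)\le3t\le g_j$.

In the remaining cases, one end of the edge is an unfinished facility $k$ with $t_k\le t$. The other end is one of the following.

- (U) A served user $l$ with $a_{kl}\le t$.
- (F) A finished facility $i$ with $t_i\le t$ and $M\,c(i,k)\le y_i(t)+y_k(t)$.

If $Q_k$ meets $P$, we can choose an edge of kind (U). So in (F) we assume that $Q_k\cap P=\emptyset$. In (F), Lemma 11 and (7) let us extend $T$ to $k$ at cost at most
$$2t_i+y_i(t)+y_k(t)\le2t+y_k(t).\tag{8}$$
For any facility $h$, call a user $u\in Q_h\setminus P$ *poor for $h$* if $3\pi_u<t_h$.

*Case 2: no user is poor for $k$.* Pick $j\in Q_k\setminus P$.

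In (U), if $c(k,F)\le2t_k$, serve $j$ alone at cost at most $3t\le g_j$. If $c(k,F)>2t_k$, apply Lemma 10 to $k$ and $l$. Charge $2a_{kl}+t_k\le3t\le g_j$ to $j$, and $t_k\le3\pi_u$ to every other newly served user $u$.

In (F), extend $T$ to $k$, open $k$, and serve $Q_k$. Opening and connection cost $t_k$ per user, and $j$ also pays for (8). During $[t_k,t)$, facility $k$ lies in the component of $j$, whose speed is 1 before time $\pi_j$. Hence $y_k(t)\le t-t_k+(t-\pi_j)^+$. So $j$ is charged at most $3t+(t-\pi_j)^+\le g_j$.

*Case 3: some user is poor for $k$.* Put $k_0=k$. As long as some user $j_{e+1}$ is poor for $k_e$, let $k_{e+1}$ be a facility adjacent to $j_{e+1}$ at time $p_{e+1}=\pi_{j_{e+1}}$. Such a facility exists because $j_{e+1}$ is not isolated at that time.

Since $t_{k_{e+1}}\le p_{e+1}<t_{k_e}/3$, no facility repeats. The sequence therefore ends at a facility $h=k_m$, with $m\ge1$, for which no user is poor. Write $j=j_m$ and $p=p_m<t/3$.

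Each step of the sequence satisfies
$$c(k_e,k_{e+1})\le t_{k_e}+p_{e+1}\le2t_{k_e}-2p_{e+1}.$$
As $t_{k_{e+1}}\le p_{e+1}$, these bounds telescope to
$$c(k,h)\le2t_k-2p.\tag{9}$$

At time $p<t$, facility $h$ and all of $Q_h$ lie in the component of $j$. Hence $h\ne r$ and $Q_h\cap P=\emptyset$. We open $h$ and serve $Q_h\cup\{j\}$. For opening and connection, $j$ is charged $a_{hj}\le p$, and every other user $u\in Q_h$ is charged $t_h\le3\pi_u$.

User $j$ also pays for joining $h$ to the tree. In (U), (9) gives $a_{hl}\le3t-2p$, so by Lemma 10 this adds at most $6t-4p$. In (F), by (7), (8), (9) and $M\le 1$, it adds at most
$$2t+y_k(t)+2t_k-2p\le4t-2p\le6t-4p .$$
Either way, $j$ is charged at most $6t-3p=g_j$ in total. □

**Theorem 3.** *Let $0<M\le1$. The method $\xi$ is cross-monotonic and competitive, and it recovers at least one third of the cost of the constructed solution. Both the shares and the solution are computable in deterministic polynomial time. No better factor is possible, that is, $\beta_{\rm CFL}(M)=3$.*

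*For $M>1$ we have $3<\beta_{\rm CFL}(M)\le3M$, and the factor $3M$ is attained in polynomial time.*

*Proof.* Cross-monotonicity and competitiveness are Lemmas 8 and 9. At most $|Q|$ applications of Lemma 12 yield a solution of cost at most $B(Q)=3\sum_j\xi_j(Q)$.

For the matching lower bound, let $\beta<3$. By [5], there is a metric facility location instance with positive opening costs that has no cross-monotonic $\beta'$-budget balanced method, for some $\beta'\in(\beta,3)$. Add a root so far away that no user connects to it in an optimal solution. As $n\to\infty$, the CFL costs with parameter $M/n$ converge to the facility location costs, which are positive on nonempty sets. For large $n$, a cross-monotonic $\beta$-budget balanced CFL method could thus be rescaled to a $\beta'$-budget balanced method for facility location. So $\beta_{\rm CFL}(M/n)\ge\beta$, and Lemma 1 gives $\beta_{\rm CFL}(M)\ge\beta$.

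For $M>1$, the lower bound is Theorem 2. For the upper bound, use the shares and the solution computed with parameter 1. Raising the parameter to $M$ does not lower the optimal cost, and it multiplies the cost of that solution by at most $M$. □
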